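# Breakdown of kernel regression with censored data for all Hilbert-space designs of exponential type

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel relative error regression and local M-estimation are recommended for functional data because they resist outliers. We show that this protection is lost, for geometric reasons, when the outliers may also affect the curves. Let the covariate lie in a Hilbert space and have small-ball probabilities of exponential type, such as $\phi_x(h)=\exp\{-(\gamma_x+o(1))h^{-p}\}$. Its law is otherwise arbitrary. Then there is one contaminating law such that any fixed fraction of outliers drawn from it dominates the ball around almost every curve, for all small radii outside a set of density zero. If the small-ball probabilities also have a uniform upper bound of the same type, this holds for all small radii. In that case, under standard censoring conditions and at the usual bandwidth, $n^\theta$ outliers with $\theta<1$ drive the Kaplan–Meier weighted estimator to any prescribed value. For designs whose small-ball probabilities are uniformly comparable to one function $\phi$, we prove that bounded sensitivity to outliers forces $\log(1/\phi(h))=O(\log^2(1/h))$, and that this order is attained. The Hilbert assumption cannot be dropped: in $L^1$ there are designs of every order $p$ with sensitivity at most 2.

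**Keywords:** Breakdown point · Censoring · Functional data analysis · Relative error regression · Small-ball probability.

**Mathematics Subject Classification:** Primary 62G35, 62G08 · Secondary 62N01, 60B11.

## 1. Introduction

Nonparametric functional regression predicts a response from the observations whose curves fall in a small ball around a given curve (Ferraty and Vieu, 2006). A local mean is sensitive to outliers, and two remedies have been developed. One is local M-estimation (Attouch et al., 2009; Gheriballah et al., 2013). The other is the relative error criterion of Park and Stefanski (1998), extended to curves by Demongeot et al. (2016). Mechab et al. (2019) adapted the latter to censored responses, proved consistency and asymptotic normality, and reported simulations in which the error hardly changes as outliers are added. For other local methods with incomplete data, see Chen (2019) and Boucetta et al. (2023).

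Both remedies discount unusual responses. They work only if the outliers remain a minority inside the ball. We ask whether a small minority of the sample must be a minority of most balls.

It is known that balls can behave badly in high dimension. The density theorem fails for some Gaussian measures (Preiss, 1981), and nearest neighbour rules can then be inconsistent (Cérou and Guyader, 2006). Gaussian averaging operators have norms that grow with the dimension (Aldaz, 2018), and high-dimensional data contain hubs that are close to many points (Radovanović et al., 2010). The closest work concerns quantization. For Gaussian laws, the asymptotics of randomly centred small balls (Dereich, 2003; Dereich and Lifshits, 2005) can be compared with those of optimal codebooks (Luschgy and Pagès, 2004). This comparison measures how much better chosen centres cover the law than sampled ones. These results rely on Gaussian structure, whereas the regression literature assumes only a small-ball function. They leave open whether some other design, with the same small-ball function, is safe.

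We prove that in a Hilbert space no design of exponential type is safe. We then find, among designs with uniformly comparable small balls, the fastest decay that is compatible with bounded sensitivity. To our knowledge, neither statement was known.

The main step is an information inequality showing that suitable local averages of curves are better centres than the curves themselves. It combines the centroid step of Lloyd (1982), Maurey's averaging argument (Pisier, 1981), and posterior resampling as used by Blau and Michaeli (2019). The threshold result uses Gaussian integrals, a familiar tool for uniformly distributed measures (Kirchheim and Preiss, 2002).

Section 2 describes the estimator and the contamination. Section 3 contains the assumptions and main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the appendix.

## 2. Description of the Model and Estimator

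### 2.1 Relative error regression under random censorship

Let $X$ have law $\mu$ on a separable real Hilbert space $\mathcal F$. This covers the $L^2$ distance and, after passing to a quotient, the semi-metrics based on derivatives. Let $B(x,h)$ be the closed ball and put $\phi_x(h)=\mu(B(x,h))$.

The lifetime $Y$ has distribution function $F$ and the censoring time $C$ has distribution function $G$. We observe independent copies $(X_i,T_i,\delta_i)$, $i\le n$, of $(X,\,Y\wedge C,\,\mathrm I_{\{Y\le C\}})$. Define

$$
w_i=\frac{\delta_i}{\bar G_n(T_i-)},\qquad
\bar G_n(t-)=\prod_{i:\,T_i<t,\ \delta_i=0}\Big(1-\frac1{\#\{j:T_j\ge T_i\}}\Big).
$$

For a kernel $K$ and a bandwidth $h$, set

$$
\widehat F_h(\cdot\mid x)=\frac{\sum_i w_iK(\|x-X_i\|/h)\,\mathrm I_{\{T_i\in\cdot\}}}{\sum_i w_iK(\|x-X_i\|/h)},
\qquad
\widehat r_h(x)=\frac{\int y^{-1}\widehat F_h(dy\mid x)}{\int y^{-2}\widehat F_h(dy\mid x)}.
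$$

Apart from the left limit, which avoids division by zero, $\widehat r_h$ is the estimator of Mechab et al. (2019). Its target is $\mathrm E[Y^{-1}\mid X=x]/\mathrm E[Y^{-2}\mid X=x]$. The weighted local mean, local quantiles and local M-estimators are other functionals of $\widehat F_h$.

### 2.2 Contamination and sensitivity

Fix $y_0>0$ and a probability measure $\nu$ on $\mathcal F$. We add to the sample $m_n$ observations $(Z_j,y_0,1)$, where the $Z_j$ are drawn independently from $\nu$. The estimators, including $\bar G_n$, are then computed from the enlarged sample. The local share of the outliers is governed by

$$
R_\nu(x,h)=\frac{\nu(B(x,h))}{\phi_x(h)}.
$$

The *sensitivity* of the design at bandwidth $h$ is

$$
\Gamma(h)=\sup_\nu\int R_\nu(x,h)\,\mu(dx)=\sup_{z\in\mathcal F}\int_{B(z,h)}\frac{\mu(dx)}{\phi_x(h)}.
$$

Wherever $m$ outliers are placed, their number in $B(x,h)$, divided by $n\phi_x(h)$, has $\mu$-mean at most $\Gamma(h)m/n$. So if $\Gamma$ is bounded, a small minority of the sample is a small minority of most well-populated balls.

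## 3. Assumptions and Main Results

### 3.1 Breakdown for designs of exponential type

Let $p>0$, and let $\Psi$ be a positive nonincreasing function with $\Psi(\lambda h)/\Psi(h)\to\lambda^{-p}$ as $h\to0$, for every $\lambda>0$. We use the following assumptions.

**(H1)** For $\mu$-almost every $x$, $\log(1/\phi_x(h))/\Psi(h)\to\gamma_x\in(0,\infty)$ as $h\to0$.

**(H2)** There are $\gamma_0,h_0>0$ such that $\phi_y(h)\le e^{-\gamma_0\Psi(h)}$ for all $h\le h_0$ and all $y$ in the support of $\mu$.

**(H3)** $C$ is independent of $(X,Y)$, and $F$ and $G$ are continuous. The lifetime is bounded away from zero, its upper endpoint $\tau_F$ is finite, and $G(\tau_F)<1$.

**(H4)** $K$ is nonnegative, bounded and zero outside $[0,1]$, and $\inf_{[0,\lambda]}K>0$ for every $\lambda<1$.

**Remark 1.** We say that a design is of *exponential type* if (H1) holds. This includes the class $\phi_x(h)=C_xh^{\gamma}\exp(-C/h^p)$ in Remark 2(ii) of Mechab et al. (2019). Assumption (H2) is a weak form of the uniform bound used for uniform convergence results (Ferraty et al., 2010). Assumption (H4) allows the uniform and quadratic kernels.

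For $s>0$, let $L(s)$ be the least integer $L\ge1$ such that

$$
(L/16)^{p/2}>s\,(2+9p+4p\log L),
$$

and put $\lambda(s)=\{1-1/(2L(s))\}^{1/2}<1$.

**Theorem 3.1.** Under (H1) and (H2), there is a probability measure $\nu$, depending only on $\mu$, such that for $\mu$-almost every $x$,

$$
\limsup_{h\to0}\frac{\log\nu(B(x,h))}{\log\phi_x(h)}\le\theta_x:=\lambda(\gamma_x/\gamma_0)^p<1.
$$

In particular, $R_\nu(x,h)\to\infty$ at least as fast as a negative power of $\phi_x(h)$.

**Theorem 3.2.** Under (H1) alone, there is a probability measure $\nu$ with the following property. For $\mu$-almost every $x$ and every $M<\infty$, the set $\{h\le r:R_\nu(x,h)\le M\}$ has Lebesgue measure $o(r)$ as $r\to0$.

**Corollary 3.3.** Assume (H1), (H3) and (H4). The following statements hold for $\mu$-almost every $x$ and every $y_0>0$.

(i) Assume also (H2), and take $\nu$ from Theorem 3.1. If $0<\kappa<1-\theta_x$, $h_n\to0$ and $m_n\ge n\phi_x(h_n)^\kappa$, then

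$$
\widehat F_h(\{y_0\}\mid x)\to1\quad\text{and}\quad\widehat r_h(x)\to y_0 \tag{1}
$$

in probability, uniformly over all $h\le h_n$ at which $\widehat F_h(\cdot\mid x)$ is defined.

(ii) Assume instead that $\inf_{[0,1]}K>0$ and $\liminf m_n/n>0$, and take $\nu$ from Theorem 3.2. There is a set $\mathcal H_x$ of density one at zero such that (1) holds in probability along every deterministic sequence $h_n\to0$ in $\mathcal H_x$ with $n\phi_x(h_n)\ge1$.

**Remark 2.** In case (i), any fixed fraction of outliers defeats every bandwidth rule that tends to zero in probability, including data-driven and nearest neighbour rules. The bandwidth that balances the two terms of the rate in Mechab et al. (2019) satisfies $\phi_x(h_n)=n^{-1+o(1)}$. At this bandwidth, $n^\theta$ outliers suffice for any $\theta>\theta_x$. The value $y_0$ may be as large as one likes. By (1), the local median also equals $y_0$ with probability tending to one.

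**Remark 3.** The outlying curves can be confined to any closed convex acceptance region $D$, such as a pointwise band. Projection onto $D$ does not increase the distance to any point of $D$. Hence both theorems remain true for almost every $x\in D$ when $\nu$ is replaced by its projection.

The theorems follow from two lemmas. The first is nonasymptotic and holds for every $\mu$. Put

$$
\Lambda_x(t)=-\log\int e^{-t\|x-y\|^2}\mu(dy).
$$

**Lemma 3.4.** Let $A$ and $E$ be Borel sets, let $h,t,a,b,\varepsilon>0$, and let $L\ge1$ be an integer. Suppose that

$$
\mu(B(x,h)\cap E)\ge e^{-a}\quad\text{and}\quad\Lambda_x(t)\ge a+th^2-\varepsilon\qquad\text{for all }x\in A, \tag{2}
$$

that $\phi_y(4h/\sqrt L)\le e^{-b}$ for all $y\in E$, and that

$$
b>2\{a+L\varepsilon+th^2(9+4\log L)+\log2\}. \tag{3}
$$

Then every probability measure on $A$ gives mass at least $e^{-a}/(2L)$ to some ball of radius $h\{1-1/(2L)\}^{1/2}$.

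**Lemma 3.5.** Assume (H1). Let $E$ be a Borel set and $\gamma_0>0$ a constant such that $\sup_{y\in E}\phi_y(h)\le e^{-\gamma_0\Psi(h)}$ for all small $h$. There is a probability measure $\nu_E$ with the following property for $\mu$-almost every $x$. If $h_n\to0$ and

$$
\mu(B(x,h_n)\cap E)\ge e^{-(\gamma_x+o(1))\Psi(h_n)},
$$

then $\nu_E(B(x,\lambda h_n))\ge e^{-(\gamma_x+o(1))\Psi(h_n)}$ for every $\lambda>\lambda(\gamma_x/\gamma_0)$.

### 3.2 The threshold for bounded sensitivity

We now drop (H1) and ask how fast the small-ball probabilities of a design with bounded sensitivity can decay. We use the usual two-sided condition.

**(C1)** There are a nondecreasing function $\phi$ and a constant $M\ge1$ such that $\phi(h)/M\le\phi_x(h)\le M\phi(h)$ for all $h>0$ and all $x$ in the support of $\mu$.

**Theorem 3.6.** Assume (C1), and put

$$
\Delta=\limsup_{h\to0}\frac{\log(1/\phi(h))}{\log^2(1/h)},\qquad \Gamma^*=\sup_{h>0}\Gamma(h).
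$$

(i) If $\Gamma^*<\infty$, then $\Delta\le2\log(M^4\Gamma^*)/\log^22$.

(ii) If $\Delta=\infty$, there is a law $\nu$ such that $\limsup_{h\to0}R_\nu(x,h)=\infty$ at every point $x$ of the support. It is carried by midpoints of pairs of points of the support.

The order $\log^2(1/h)$ in (i) cannot be lowered.

**Proposition 3.7.** Let $X=(2^{-j}e^{\mathrm i\vartheta_j})_{j\ge1}$, with independent angles uniform on $[-\pi,\pi]$, in $\ell^2(\mathbb C)$ viewed as a real Hilbert space. Then (C1) holds with $M=1$, $\Gamma^*<\infty$, and $\log(1/\phi(h))\sim\log^2(1/h)/(2\log2)$.

**Remark 4.** Under (C1), the triangle inequality gives $\Gamma(h)\le M^2\phi(2h)/\phi(h)$. So, under (C1), the polynomial and logarithmic classes in Remark 2 of Mechab et al. (2019) have bounded sensitivity, and the exponential class never does.

## 4. Examples

### 4.1 Curves with independent scores

**Proposition 4.1.** Let $X=\sum_jj^{-\alpha}\xi_je_j$, where $\alpha>1/2$ and $(e_j)$ is orthonormal. Let the $\xi_j$ be independent copies of a nondegenerate variable $\xi$ with finite variance. Suppose that, for some $c_0,c_1>0$,

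$$
\mathrm P(|\xi-s|\le r)\ge c_0re^{-c_1s^2}
$$

for all $r\le1$ and all $s$ in the support of $\xi$. Then (H1) and (H2) hold with $\Psi(h)=h^{-2/(2\alpha-1)}$, and $\gamma_x$ is almost surely constant.

This covers Gaussian, uniform, Laplace and finitely supported scores, and Student scores with more than two degrees of freedom.

### 4.2 The role of the norm

The definitions of Section 2 make sense in any normed space. Divide $[0,1]$ into intervals $I_j$ with lengths $a_j$ proportional to $j^{-2\alpha}$, where $\alpha>1/2$. Let $X=\sum_j\xi_j\mathrm I_{I_j}$, where the $\xi_j$ are independent and uniform on $\{0,1\}$.

**Proposition 4.2.** In $L^1[0,1]$, this design satisfies (H1) and (H2) with $p=1/(2\alpha-1)$, and (C1) with $M=1$. Yet $\Gamma(h)\le2$ for every $h$.

For two such curves, $\|x-x'\|_1=\|x-x'\|_2^2$. With the uniform kernel, the $L^1$ estimator with bandwidth $h^2$ and the $L^2$ estimator with bandwidth $h$ therefore agree on every uncontaminated sample. The first has sensitivity at most 2. The second breaks down, by Proposition 4.1 and Corollary 3.3. Robustness thus depends on how the distance extends beyond the support of the data.

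## 5. Concluding Remarks

For a Hilbertian distance and a design of exponential type, discounting unusual responses does not protect a kernel estimator from outliers that also affect the curves. The weakness comes from the use of balls. For a fixed partition, the analogue of $\Gamma$ is at most one.

Some questions remain open. The exponent $\theta_x$ is explicit, but we have not optimized it. Without (H2), our proof leaves an exceptional set of bandwidths. The threshold in Theorem 3.6 is proved only under (C1), which infinite-dimensional Gaussian designs do not satisfy. We do not know whether Theorem 3.1 extends to $L^q$ for $1<q<\infty$, $q\ne2$.

## Appendix

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $I$ for mutual information.

**Proof of Lemma 3.4.** Let $\sigma$ be a probability measure on $A$. Draw $U$ from $\sigma$ and, given $U$, draw $V$ from $\mu$ conditioned on $B(U,h)\cap E$. The law of $(U,V)$ has density at most $e^a$ with respect to $\sigma\otimes\mu$. Hence, with $D=\mathrm{KL}(P_V\|\mu)$,

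$$
I(U;V)+D=\mathrm{KL}(P_{U,V}\|\sigma\otimes\mu)\le a. \tag{4}
$$

Put $z(V)=V+\mathrm E[U-V\mid V]$ and $\beta^2=\mathrm E\|z(V)-V\|^2$. By orthogonality,

$$
\mathrm E\|U-z(V)\|^2\le h^2-\beta^2. \tag{5}
$$

We show that $\beta^2>h^2/L$. Suppose, to the contrary, that $\beta^2\le h^2/L$.

*Step 1: replicas.* Given $V$, let $U_1,U_2,\dots$ be independent draws from the conditional law of $U$. Write $U_{1:k}=(U_1,\dots,U_k)$, and let $\bar U_k$ be their average. Then

$$
\mathrm E\|\bar U_k-V\|^2\le\beta^2+h^2/k. \tag{6}
$$

Put $J_k=I(V;U_{1:k})+D$. The chain rule and conditional independence give

$$
J_{k+1}-J_k=I(U;V)-I(U_{k+1};U_{1:k}). \tag{7}
$$

All these quantities are finite by (4), and $J_1\le a$.

*Step 2: each new replica adds little information.* Using fresh randomness, draw $V'$ from the conditional law of $V$ given $U_{1:k}$. Given $U_{1:k}$, the variables $V$ and $V'$ are independent with the same law. So, by (6),

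$$
\mathrm E\|V-V'\|^2\le2\,\mathrm E\|V-\bar U_k\|^2\le2\beta^2+2h^2/k.
$$

Given $V$, the variable $U_{k+1}$ is independent of $V'$. Therefore

$$
\begin{aligned}
\mathrm E\|U_{k+1}-V'\|^2
&=\mathrm E\|U-V\|^2+2\,\mathrm E\langle z(V)-V,\,V-V'\rangle+\mathrm E\|V-V'\|^2\\
&\le h^2+\beta^2+2\,\mathrm E\|V-V'\|^2\\
&\le h^2+5\beta^2+4h^2/k.
\end{aligned}
$$

The Gibbs variational inequality states that $\mathrm{KL}(Q\|\mu)+t\int\|x-y\|^2Q(dy)\ge\Lambda_x(t)$ for every law $Q$. We apply it conditionally on $U_{k+1}$. Since $V'$ has the law of $V$, data processing and (2) yield

$$
\begin{aligned}
I(U_{k+1};U_{1:k})+D
&\ge\mathrm{KL}(P_{U_{k+1},V'}\|\sigma\otimes\mu)\\
&\ge\mathrm E\Lambda_U(t)-t\,\mathrm E\|U_{k+1}-V'\|^2\\
&\ge a-\varepsilon-t(5\beta^2+4h^2/k).
\end{aligned}
$$

With (4) and (7), this gives $J_{k+1}-J_k\le\varepsilon+t(5\beta^2+4h^2/k)$. Summing over $k<L$,

$$
J_L\le a+L\varepsilon+th^2(9+4\log L). \tag{8}
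$$

*Step 3: the replicas locate $V$ too precisely.* Let

$$
S=\{(y,u):y\in E,\ \|y-u\|\le2h/\sqrt L\}.
$$

By (6) and Markov's inequality, $(V,\bar U_L)\in S$ with probability at least $1/2$. A ball of radius $2h/\sqrt L$ that meets $E$ at $y$ lies in $B(y,4h/\sqrt L)$. Hence $(\mu\otimes P_{\bar U_L})(S)\le e^{-b}$.

For any laws $P$ and $Q$, $\mathrm{KL}(P\|Q)\ge P(S)\log(1/Q(S))-\log2$. It follows that

$$
J_L\ge\mathrm{KL}(P_{V,\bar U_L}\|\mu\otimes P_{\bar U_L})\ge b/2-\log2.
$$

Together with (8), this contradicts (3). Thus $\beta^2>h^2/L$.

*Step 4: a heavy ball.* Let $\rho=h\{1-1/(2L)\}^{1/2}$. By (5) and Markov's inequality,

$$
\mathrm P(\|U-z(V)\|>\rho)\le\frac{1-1/L}{1-1/(2L)}\le1-\frac1{2L}.
$$

The bound on the joint density then gives

$$
\frac1{2L}\le e^a\int\sigma(B(z(y),\rho))\,\mu(dy).
$$

So some $z(y)$ is the centre of a ball with the required mass. ∎

**Proof of Lemma 3.5.** We first show that, if (H1) holds at $x$ and $0<\gamma\le\gamma_x$, then

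$$
\liminf_{h\to0}\frac{\Lambda_x\big(p\gamma\Psi(h)/(2h^2)\big)}{\Psi(h)}\ge\gamma\Big(1+\frac p2\Big). \tag{9}
$$

Let $t=p\gamma\Psi(h)/(2h^2)$, and fix an integer $R$ with $pR^2/2\ge1+p/2$. For each integer $N\ge1$, splitting the integral into shells gives

$$
e^{-\Lambda_x(t)}\le\sum_{i=1}^{RN}\phi_x(ih/N)\,e^{-th^2(i-1)^2/N^2}+e^{-th^2R^2}.
$$

Now $s^{-p}+ps^2/2\ge1+p/2$ for all $s>0$, and $(i-1)^2/N^2\ge i^2/N^2-2R/N$. Hence the lower limit in (9) is at least $\gamma(1+p/2-pR/N)$. Letting $N\to\infty$ proves (9).

Call a triple $\omega=(\gamma,\eta,L)$ *admissible* if $\gamma$ and $\eta$ are positive rationals, $L$ is a positive integer, and

$$
\gamma_0(L/16)^{p/2}>\gamma\,(2+2\eta+4L\eta+9p+4p\log L).
$$

For such a triple and $h=1/j$, set

$$
a=(1+\eta)\gamma\Psi(h),\quad t=\frac{p\gamma\Psi(h)}{2h^2},\quad\varepsilon=2\eta\gamma\Psi(h),\quad b=\gamma_0\Psi(4h/\sqrt L).
$$

Let $A_{\omega,j}$ be the Borel set of points satisfying (2). For large $j$, Lemma 3.4 applies to this set.

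Apply the lemma to $\mu$ conditioned on $A_{\omega,j}$, remove the resulting ball, and repeat on the remainder. Each step removes at least a fraction $e^{-a}/(2L)$ of the remaining mass. Thus at most $\lceil4Le^a\log j\rceil$ balls of radius $\{1-1/(2L)\}^{1/2}/j$ cover $A_{\omega,j}$, except for a set of measure at most $j^{-2}$. Let $\nu_{\omega,j}$ be the uniform law on their centres, or any law if no ball is needed.

There are countably many admissible triples. Choose summable weights $\pi_\omega>0$, and let $\nu_E$ be proportional to $\sum_\omega\pi_\omega\sum_jj^{-2}\nu_{\omega,j}$. Note that $\log j=o(\Psi(1/j))$. By the Borel–Cantelli lemma, for almost every $x$ and every $\omega$, as $j\to\infty$,

$$
x\in A_{\omega,j}\ \Longrightarrow\ \nu_E\big(B(x,\{1-1/(2L)\}^{1/2}/j)\big)\ge e^{-((1+\eta)\gamma+o(1))\Psi(1/j)}. \tag{10}
$$

Fix such an $x$ at which (H1) holds, and a sequence $h_n$ as in the statement. Take $L=L(\gamma_x/\gamma_0)$, a small rational $\eta$, and a rational $\gamma$ with $\gamma\le\gamma_x<(1+\eta)\gamma$. This triple is admissible when $\eta$ is small enough.

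Put $j=\lfloor1/h_n\rfloor$. Then $1/j\ge h_n$, $jh_n\to1$ and $\Psi(1/j)\sim\Psi(h_n)$. The hypothesis on $h_n$ and (9) show that $x\in A_{\omega,j}$ for large $n$. The ball in (10) is eventually contained in $B(x,\lambda h_n)$. Since $\eta$ is arbitrarily small, the lemma follows. ∎

**Proof of Theorem 3.1.** Apply Lemma 3.5 with $E$ the support of $\mu$. Its hypothesis on $h_n$ then holds for every sequence tending to zero. For $\lambda>\lambda(\gamma_x/\gamma_0)$,

$$
\log\frac1{\nu_E(B(x,\lambda h))}\le(\gamma_x+o(1))\Psi(h)=(\lambda^p+o(1))\log\frac1{\phi_x(\lambda h)}.
$$

Let $\lambda$ decrease to $\lambda(\gamma_x/\gamma_0)$. ∎

**Proof of Theorem 3.2.** The Borel sets

$$
\{y:\phi_y(1/i)\le e^{-\Psi(1/i)/k}\text{ for all }i\ge k\},\qquad k\ge1,
$$

increase to a set of full measure. Each satisfies the assumption of Lemma 3.5 with $\gamma_0=1/(2k)$. Choose among them sets $E_l$, $l\ge1$, with $\mu(E_l^c)\le4^{-l}$. Let $\nu$ be the normalization of

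$$
\sum_l2^{-l}\nu_{E_l}+\sum_l2^l\mu(\,\cdot\,\cap E_l^c),
$$

whose total mass is at most 2.

Fix $x$ at which (H1) and the conclusion of Lemma 3.5 hold for every $l$. Fix $M$, and let $S=\{h:R_\nu(x,h)\le M\}$. Choose $l$ with $2^{l-1}\ge2M$. For $h\in S$,

$$
\mu(B(x,h)\cap E_l^c)\le2^{1-l}\nu(B(x,h))\le\phi_x(h)/2.
$$

Hence $\mu(B(x,h)\cap E_l)\ge\phi_x(h)/2$. By Lemma 3.5, there is $\lambda_1<1$ such that

$$
\nu(B(x,\lambda_1h))\ge e^{-(\gamma_x+o(1))\Psi(h)}\qquad\text{as }h\to0\text{ in }S.
$$

For any $\lambda_2\in(\lambda_1,1)$, we have $\phi_x(\lambda_2h)=e^{-(\gamma_x\lambda_2^{-p}+o(1))\Psi(h)}$, which is of smaller order. Thus $[\lambda_1h,\lambda_2h]$ is disjoint from $S$ for all small $h\in S$.

Consequently, for small $r$, any two points of $S\cap[\lambda_1r,r]$ differ by at most $(1-\lambda_2)r$. Summing over the intervals $[\lambda_1^{i+1}r,\lambda_1^ir]$ bounds the Lebesgue measure of $S\cap(0,r]$ by $(1-\lambda_2)r/(1-\lambda_1)$. Let $\lambda_2\to1$. ∎

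**Proof of Corollary 3.3.** Every outlier has weight $w_i\ge1$. Adding uncensored observations can only increase $\bar G_n$. For continuous $F$ and $G$, the Kaplan–Meier estimator from the original sample is almost surely uniformly consistent below the smaller of the two upper endpoints (Stute and Wang, 1993). By (H3), the weights of the original observations are therefore bounded by a constant, with probability tending to one.

All uncensored times lie in a fixed compact subset of $(0,\infty)$. It thus suffices to show that the total kernel weight of the original curves is negligible compared with that of the outliers.

(i) Put $q_j=\phi_x(1/j)$ and $j_n=\lfloor1/h_n\rfloor$. Choose $\theta'>\theta_x$ and $\kappa'>\kappa$ with $\eta=1-\theta'-\kappa'>0$. Choose $\lambda<1$ with $\theta_x\lambda^{-p}<\theta'$. For large $n$ and all $j\ge j_n$,

$$
\nu\big(B(x,\lambda/(j+1))\big)\ge q_j^{\theta'},\qquad m_n\ge nq_j^{\kappa'}.
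$$

Let $N_j$ count the original curves in $B(x,1/j)$, and let $N_j'$ count the outliers in $B(x,\lambda/(j+1))$. Then $\mathrm EN_j=nq_j$ and $\mathrm EN_j'\ge nq_j^{1-\eta}$.

By Markov's inequality, $N_j\le nq_j^{1-\eta/2}$ except with probability at most $q_j^{\eta/2}$. If this bound is less than one, it forces $N_j=0$. Otherwise $\mathrm EN_j'\ge q_j^{-\eta/2}$, and Chebyshev's inequality gives $N_j'\ge\mathrm EN_j'/2$ except with probability at most $4q_j^{\eta/2}$. Hence

$$
N_j\le2q_j^{\eta/2}N_j'\qquad\text{for all }j\ge j_n,
$$

with probability at least $1-5\sum_{j\ge j_n}q_j^{\eta/2}$, which tends to one.

For $1/(j+1)<h\le1/j$, the two kernel weights are at most $N_j\sup K$ and at least $N_j'\inf_{[0,\lambda]}K$, respectively. This proves (i).

(ii) By Theorem 3.2 and a diagonal argument over $M$, we have $R_\nu(x,h)\to\infty$ along a set $\mathcal H_x$ of density one at zero. The number of original curves in $B(x,h_n)$ is $O_{\mathrm P}(n\phi_x(h_n))$. The number of outliers is binomial with mean $m_nR_\nu(x,h_n)\phi_x(h_n)$, which is of larger order and tends to infinity. ∎

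**Proof of Theorem 3.6.** Put

$$
u_z(t)=e^{-\Lambda_z(t)}=\int_0^\infty\phi_z(\sqrt s)\,te^{-ts}ds,
$$

and define $u(t)$ in the same way from $\phi$. On the support, $u/M\le u_x\le Mu$.

Draw a pair $(y,y')$ from the law proportional to $e^{-t\|y-y'\|^2/2}\mu(dy)\mu(dy')$, and let $\nu_t$ be the law of its midpoint. The parallelogram identity reads

$$
t\|x-y\|^2+t\|x-y'\|^2=2t\Big\|x-\frac{y+y'}2\Big\|^2+\frac t2\|y-y'\|^2.
$$

Put $g(t)=u(t)^2/\{u(2t)u(t/2)\}$. For every $x$ in the support, the identity gives

$$
\int e^{-2t\|x-z\|^2}\nu_t(dz)=\frac{u_x(t)^2}{\int u_y(t/2)\,\mu(dy)}\ge M^{-3}g(t)\,u(2t). \tag{11}
$$

We claim that, for $B\ge0$,

$$
\sup_{j\ge1}\log g(2^j)\le B\quad\Longrightarrow\quad\Delta\le2B/\log^22. \tag{12}
$$

Indeed, $\log g(2^j)$ is the second difference of the sequence $\log(1/u(2^j))$. Hence $\log(1/u(2^j))\le Bj^2/2+O(j)$. Also $u(t)\le M^2\phi(h)+Me^{-th^2}$. Take $t=2^j$ of order $h^{-2}\log^3(1/h)$. The last term is then negligible compared with $u(t)$, and $j\sim2\log(1/h)/\log2$. This proves (12).

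(i) For every $z\in\mathcal F$ we have $\phi_z(h)\le M\Gamma^*\phi(h)$, and so $u_z\le M\Gamma^*u$. Integrating (11) against $\mu(dx)$ gives $g(t)\le M^4\Gamma^*$. Now apply (12).

(ii) By (12), there are $t_l$ with $g(t_l)\ge4^l$. Let $\nu=\sum_{l\ge1}2^{-l}\nu_{t_l}$. Suppose that $R_\nu(x,h)\le R$ for all $h$, at some $x$ in the support. Then the left side of (11) at $t=t_l$ is at most $2^lRMu(2t_l)$. This gives $4^l\le2^lRM^4$ for all $l$, which is impossible. So $R_\nu(x,\cdot)$ is unbounded. It is bounded when $h$ stays away from zero, and (ii) follows. ∎

**Proof of Proposition 3.7.** Rotations of the coordinates preserve $\mu$ and act transitively on its support, so (C1) holds with $M=1$. It remains to bound $\phi_z(h)/\phi(h)$ uniformly in $z$ for small $h$, and to evaluate $\phi$. All implied constants below are absolute.

Put $a_j=2^{-j}$. By rotation, assume that $z=(a_j\rho_j)$ with $\rho_j\ge0$. Then

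$$
|X_j-z_j|^2=a_j^2\{(1-\rho_j)^2+\rho_js_j^2\},\qquad s_j=2\sin(\vartheta_j/2),
$$

where $s_j$ has density $(2\pi)^{-1}(1-s^2/4)^{-1/2}$ on $(-2,2)$.

*Large coordinates.* Let $d$ be the largest index with $a_d\ge2h$. Then $\sum_{j\le d}h/a_j\le1$. If $\phi_z(h)>0$, then $|1-\rho_j|\le h/a_j\le1/2$ for $j\le d$, and so $\prod_{j\le d}\rho_j\asymp1$.

For $v\le h^2$, the ellipsoid $\{\sum_{j\le d}a_j^2\rho_js_j^2\le v\}$ lies in $\{\sum_{j\le d}s_j^2\le1\}$. There the joint density is of order $(2\pi)^{-d}$. The probability of the ellipsoid is therefore of order $c_dv^{d/2}$, where $c_d$ is the volume of the unit ball of $\mathbb R^d$ divided by $\prod_{j\le d}2\pi a_j$.

Put $W=\sum_{j>d}|X_j-z_j|^2$, $W_0=\sum_{j>d}a_j^2s_j^2$ and $t=d/(2h^2)$. Conditioning on the coordinates $j>d$ and using $(1-v)_+\le e^{-v}$, we obtain

$$
\phi_z(h)\lesssim c_dh^d\,\mathrm Ee^{-tW},\qquad
\phi(h)\asymp c_dh^d\,\mathrm E(1-W_0/h^2)_+^{d/2}. \tag{13}
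$$

*Small coordinates.* Let $\ell(v)=-\log\mathrm Ee^{-vs_1^2}$ and $v_j=ta_j^2$. Since $s_1^2\asymp\vartheta_1^2$, we have $v\ell'(v)\le c\min(v,1)$ for an absolute constant $c$. Moreover,

$$
\log\frac{\mathrm Ee^{-tW}}{\mathrm Ee^{-tW_0}}=\sum_{j>d}\{\ell(v_j)-\ell(v_j\rho_j)-v_j(1-\rho_j)^2\}.
$$

A term with parameters $(v,\rho)$ is bounded as follows.

- If $v\le1$, it is at most $\ell(v)\le cv$.
- If $\rho\ge1$, it is at most zero.
- If $v>1$ and $1/2\le\rho<1$, it is at most $2c(1-\rho)-v(1-\rho)^2\le c^2/v$.
- If $v>1$ and $\rho<1/2$, it is at most $c(1+\log v)-v/4$, which is bounded above by a multiple of $1/v$.

The $v_j$ are geometric, so $\sum_j\min(v_j,1/v_j)\lesssim1$. Hence $\mathrm Ee^{-tW}\lesssim\mathrm Ee^{-tW_0}$.

Under the law tilted by $e^{-tW_0}$, the mean of $tW_0$ is $\sum_{j>d}v_j\ell'(v_j)$. This is $O(\log d)$, because $v_{d+1}\le2d$. So $W_0/h^2=O(d^{-1}\log d)$ with tilted probability at least $1/2$. Since $1-v\ge e^{-v-v^2}$ for $0\le v\le1/2$, it follows for large $d$ that

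$$
\mathrm E(1-W_0/h^2)_+^{d/2}\asymp\mathrm Ee^{-tW_0}.
$$

By (13), $\phi_z(h)\lesssim\phi(h)$, and so $\Gamma^*<\infty$.

Finally, $c_dh^d=2^{-d^2/2+O(d\log d)}$, and $1\ge\mathrm Ee^{-tW_0}\ge e^{-O(d)}$ by Jensen's inequality. As $d\sim\log(1/h)/\log2$, the formula for $\phi$ follows. ∎

**Proof of Proposition 4.1.** Let $f(v,s)=-\log\mathrm Ee^{-v(\xi-s)^2}$, which is nondecreasing in $v$. Jensen's inequality gives $f(v,s)\le c(1+s^2)v$. The assumption on $\xi$ gives $f(v,s)\le c(1+s^2)+\frac12\log v$ for $v\ge1$ and $s$ in the support.

For $t=N^{2\alpha}$, we have $\Lambda_X(t)=\sum_jf((N/j)^{2\alpha},\xi_j)$. Fix a small $\eta>0$ and cut the range $\eta N<j\le N/\eta$ into finitely many blocks. Monotonicity in $v$ and the strong law of large numbers show, on refining the blocks, that this part of $\Lambda_X(t)/N$ tends almost surely to $\int_\eta^{1/\eta}\mathrm Ef(r^{-2\alpha},\xi)\,dr$.

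By the two bounds on $f$ and the strong law for $\xi_j^2$, the other two parts have upper limits $O(\eta\log(1/\eta))$ and $O(\eta^{2\alpha-1})$. Thus $\Lambda_X(t)\sim c't^{1/(2\alpha)}$ almost surely, for a constant $c'\in(0,\infty)$.

We now use de Bruijn's Tauberian theorem (Bingham et al., 1987, Theorem 4.12.9). If $W\ge0$, $0<s<1$ and $-\log\mathrm Ee^{-tW}\sim c't^s$ as $t\to\infty$, then $-\log\mathrm P(W\le v)\sim c''v^{-s/(1-s)}$ as $v\to0$, where $c''>0$ depends only on $c'$ and $s$. Taking $s=1/(2\alpha)$ and $v=h^2$ gives (H1).

Since $\xi$ is nondegenerate, $c_2=\inf_sf(1,s)>0$. Hence $\Lambda_y(t)\ge c_2\lfloor t^{1/(2\alpha)}\rfloor$ for every $y$. Optimizing the bound $\phi_y(h)\le e^{th^2-\Lambda_y(t)}$ over $t$ gives (H2). ∎

**Proof of Proposition 4.2.** On the support, the $L^1$ distance is the square of the $L^2$ distance. So (H1) and (H2) follow from Proposition 4.1. Flipping the $\xi_j$ preserves both the law and the distances, which gives (C1) with $M=1$.

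Let $z\in L^1[0,1]$. Truncating its values to $[0,1]$ does not increase its distance to any point of the support, so assume that $0\le z\le1$. Let $\zeta_j$ be the mean of $z$ on $I_j$. Put $c_j=1-2\zeta_j\in[-1,1]$ and $\epsilon_j=2\xi_j-1$. Then

$$
\|X-z\|_1=\tfrac12\Big(1+\sum_ja_jc_j\epsilon_j\Big).
$$

For independent random signs and $|c_j|\le1$, Kahane's contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4) gives

$$
\mathrm P\Big(\Big|\sum_ja_jc_j\epsilon_j\Big|\ge v\Big)\le2\,\mathrm P\Big(\Big|\sum_ja_j\epsilon_j\Big|\ge v\Big),\qquad v>0.
$$

Both sums are symmetric. Taking $v=1-2h$ therefore gives $\phi_z(h)\le2\phi(h)$ for $h<1/2$. For $h\ge1/2$, the same inequality holds because $\phi(h)\ge1/2$. ∎
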